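# Uncorrelated Indices and Universal Approximation in Functional Adaptive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection pursuit can approximate any regression function. Its functional version, the FAME model of James and Silverman, adds the requirement that the indices be uncorrelated. In this article we ask whether universal approximation survives that requirement, and show that the answer depends on the fine structure of the law of the predictor. Suppose the predictor has infinitely many independent, identically distributed standardized scores. Then every square integrable regression function is a limit of models with bounded total component variance if and only if the score law fails a Zygmund condition on the square root of its density. When the condition fails, as it does for uniform or exponential scores, the total component variance can even be sent to zero. With no bound on the variances, we show that universality fails for scores with finite Fisher information, and that it holds for a square integrable Lévy process exactly when there is no Brownian part. For example, uncorrelated indices explain at most 3/8 of the variance of a product of four Gaussian scores, but an arbitrarily large fraction of it when the scores are uniform.

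*Some key words:* Functional predictor; Functional principal components; Lévy process; Projection pursuit regression; Universal approximation; Zygmund class.

## 1 Introduction

The functional adaptive model (FAME) of James and Silverman (2005) describes the mean of a scalar response, on the scale of a link function, by

$$F=\beta_0+\sum_{k=1}^r f_k(Z_k),\qquad Z_k=\int X(t)\beta_k(t)\,dt. \tag{1}$$

A principal attraction of (1) is that sums of ridge functions are dense (Diaconis and Shahshahani, 1984). To prevent confounding between the terms, however, FAME also imposes

$$\operatorname{cor}(Z_j,Z_k)=0,\qquad j\ne k. \tag{2}$$

For a predictor in $\mathbb R^n$ this allows at most $n$ terms. A functional predictor has infinitely many uncorrelated directions, so counting terms no longer indicates what is lost. Can (1) still approximate every regression function when (2) is enforced?

Existing density theorems leave the directions unconstrained. This is true of Hornik (1991) and Phan *et al.* (2026) for vector predictors, and of Rossi and Conan-Guez (2006) and Galimberti (2026) in infinite dimensions. Chen *et al.* (2011) obtain prediction rates for functional multiple index models, and Yuan (2011) studies the identifiability of additive index models. Müller and Yao (2008) satisfy (2) by fixing the indices to be principal component scores, while Yang *et al.* (2019) impose orthogonality on vector indices for ease of interpretation. We are not aware of earlier work on the closure of the class defined by (1) and (2).

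We find that the constraint is severe for some predictors and costs nothing for others, even when the two have the same covariance function. For independent and identically distributed scores, and models of bounded total component variance, we locate the dividing line exactly. The classical line for product measures is finite Fisher information (Shepp, 1965), a condition on first differences of the root density. Ours involves second differences, and it lies in a different place. Uniform and triangular scores both have infinite Fisher information, yet they fall on opposite sides of it.

Section 2 sets up the problem and describes the basic construction. The results are stated in Section 3 and applied to particular predictors in Section 4. Section 5 discusses their limits, including one case that we leave open. Proofs are in the appendices.

## 2 Functional adaptive models with uncorrelated indices

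Let $X$ be a random element of $L^2[0,1]$ with $E\int X^2<\infty$, centered without loss of generality. An *index* is a variable $\int X\beta$ with $\beta\in L^2[0,1]$. A *model* is an expression (1) that satisfies (2), with $r$ finite but arbitrary, indices of positive variance, and $Ef_k(Z_k)^2<\infty$. Its *total component variance* is

$$V(F)=\sum_{k=1}^r \operatorname{Var} f_k(Z_k).$$

Let $L^2(X)$ be the space of square integrable functions of $X$. We call FAME *universal* for $X$ if the models are dense in $L^2(X)$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a random variable or of a function on $\mathbb R$, and the operator norm of a matrix.

FAME also normalizes $\int\beta_k=1$, but this has no effect on approximation. At an arbitrarily small cost the $f_k$ can be taken bounded and continuous. If some $\beta$ with non-zero integral gives the zero index, we add multiples of it to the $\beta_k$. Otherwise a small rotation of the standardized indices, after adjoining one more if necessary, makes every $\int\beta_k$ non-zero, and we rescale.

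Our main setting is

$$X(t)=\sum_{j=1}^\infty \lambda_j^{1/2}\xi_j\rho_j(t), \tag{3}$$

where the $\rho_j$ are orthonormal, the $\lambda_j$ are positive and summable, and the scores $\xi_j$ are independent copies of a variable $\xi$ with mean zero and variance one. Every index is then $\sum u_j\xi_j$ for some $u\in\ell^2$, and every finite sum of this kind is an index.

### 2.1 A stagewise construction

Assume (3), and suppose we want to reproduce functions of correlated indices $S_1,\dots,S_M$, each a combination of $\xi_1,\dots,\xi_J$. The idea is to attach a faint copy of each $S_i$ to many fresh scores and then to average.

Take $t,D>0$ and functions $\chi_i$ such that

$$E\chi_i(\xi+ts)^2\le AD(1+s^2)\quad\text{for all } s,\qquad\text{and put}\quad \gamma_i(s)=D^{-1}E\chi_i(\xi+ts). \tag{4}$$

Let $i(1),\dots,i(MK)$ take each of the values $1,\dots,M$ exactly $K$ times. At stage $k$ let $R_k$ be the residual from the linear regression of $S_{i(k)}$ on $Z_1,\dots,Z_{k-1}$, and set

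$$Z_k=\xi_{J+k}+tR_k,\qquad F=\frac1{KD}\sum_{k=1}^{MK}\chi_{i(k)}(Z_k).$$

Both $\xi_{J+k}$ and $R_k$ are uncorrelated with the earlier indices, so (2) holds exactly. Since $\|Z_l\|\ge1$ and $|E S_iZ_l|=t|ES_iR_l|\le t\max_j\|S_j\|^2$, we have

$$\max_k\|R_k-S_{i(k)}\|^2\le CKt^2. \tag{5}$$

Given $\xi_1,\dots,\xi_{J+k-1}$, the $k$th term of $F$ has mean $K^{-1}\gamma_{i(k)}(R_k)$. By (4) its second moment is at most $C/(K^2D)$. Martingale differences are orthogonal, so

$$V(F)+\Big\|F-\frac1K\sum_k\gamma_{i(k)}(R_k)\Big\|^2\le \frac{C}{KD}. \tag{6}$$

Here $C$ depends only on $A$ and $S_1,\dots,S_M$.

The bounds (5) and (6) can be made small together if $D/t^2$ is large. The problem is therefore to decide when this can be arranged with non-linear $\gamma_i$.

## 3 Approximation theory

Write $\Delta_h\phi(x)=\phi(x+h)-2\phi(x)+\phi(x-h)$. Also let

$$\omega_n(\tau)=\sup d_{TV}(\mathbf Z,\mathbf Z+a),$$

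where the supremum is over all vectors $\mathbf Z$ of at most $n$ uncorrelated indices of unit variance and all constant vectors $a$ with $|a|\le\tau$. Each of our results uses one or two of the following conditions.

**A-1** $X$ has the form (3).

**A-2** $\xi$ has a density $p$ with $\sup_{h>0}h^{-1}\|\Delta_h\sqrt p\|<\infty$.

**A-3** $\sup_n\omega_n(\tau)\to0$ as $\tau\to0$.

**A-4** Some sequence of indices of unit variance tends to zero in probability.

(A-2) says that $\sqrt p$ lies in the $L^2$ Zygmund class. The same bound on first differences is equivalent to finite Fisher information, which is strictly stronger. (A-3) and (A-4) need no independence. The former says that small shifts of the indices are hard to detect. The latter says that convergence in probability and in mean square differ on the space of indices, an alternative familiar from Kadec and Pełczyński (1962).

Our lower bounds concern the following regression functions. Call $m=\Phi(\mathbf S)\in L^2(X)$ *twisted* if $\mathbf S$ is a vector of $J$ uncorrelated indices of unit variance, $\Phi\in C^2(\mathbb R^J)$, and the Hessians of $\Phi$ at some two points of the support of $\mathbf S$ do not commute. If $\mathbf S$ has a density then $\sin S_1+\sin(S_1+S_2)$ and $S_1S_2S_3S_4$ are twisted, because the commutator is a non-zero analytic function of the two points. If the support is $\mathbb R^J$, a $C^2$ function that is not twisted is additive after a rotation.

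**Theorem 1** *Suppose (A-1) holds and (A-2) fails. For every $m\in L^2(X)$ there are models $F_n$ with $\|F_n-m\|\to0$ and $V(F_n)\to0$.*

**Theorem 2** *Suppose (A-1) and (A-2) hold.*

*(a) There are a disc $\mathcal D\subset\mathbb R^2$ and $c>0$ such that, for $m=1\{(\xi_1,\xi_2)\in\mathcal D\}$, every model satisfies*

$$\|F-m\|^2\ge \frac{c}{1+V(F)}.$$

*(b) For each twisted $m$ there is $c>0$ such that every model with $r\ge1$ terms satisfies $\|F-m\|\ge c/\log(2r)$, whatever its component variances.*

**Theorem 3** *(a) Under (A-3), for each twisted $m$ there is $c>0$ such that $P(|F-m|>c)\ge c$ for every model.*

*(b) Under (A-4), FAME is universal.*

Theorem 1 is the main step. It needs no moment beyond the second and covers discrete and singular scores. Lemma 2 below supplies the required non-linearity. The theorems combine into two characterizations.

**Corollary 1** *Under (A-1), every $m\in L^2(X)$ is an $L^2$ limit of models with $\sup_nV(F_n)<\infty$ if and only if (A-2) fails. If $\xi$ has finite Fisher information, FAME is not universal even when $V$ is unrestricted.*

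**Corollary 2** *Let $X$ be a Lévy process with $0<\operatorname{Var}X(1)<\infty$. Then FAME is universal if and only if $X$ has no Brownian component.*

Universality also means that the constrained model, with $r$ unspecified, cannot be tested.

**Corollary 3** *Suppose FAME is universal for $X$. Consider $N$ independent observations of $(X,Y)$, where $Y=m(X)+\varepsilon$ and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$. A test that has level $\alpha$ whenever $m$ is a model has power at most $\alpha$ against every $m\in L^2(X)$.*

## 4 Applications

### 4.1 A four-way interaction

Take (3) and $m=\xi_1\xi_2\xi_3\xi_4$, which has variance one. Without (2), eight ridge functions represent $m$ exactly. Table 1 shows the effect of the constraint. Its middle rows follow from Theorem 3(a), as in the proof of Corollary 1, and from Theorem 2(b). The other two rows are derived in Appendix B.

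| Scores | Least mean squared error with at most $r$ terms |
|---|---|
| Gaussian | exactly $5/8$ for all $r\ge4$ |
| Finite Fisher information | at least $c>0$ for all $r$ |
| Triangular | at least $c/\log^2(2r)$ |
| Uniform | at most $Cr^{-1/3}$ |

Table 1: *Approximation of $\xi_1\xi_2\xi_3\xi_4$ with uncorrelated indices.*

### 4.2 Some standard predictors

A density satisfying (A-2) has a continuous version, as shown in the proof of Theorem 2. Hence Theorem 1 applies to uniform and exponential scores and to all scores without a density.

For standardized gamma scores of shape $a$, the interval of length $h$ just outside the support contributes order $h^a$ to $\|\Delta_h\sqrt p\|^2$. Thus FAME is universal for $a<2$. For $a>2$ the Fisher information is finite and FAME is not universal. At $a=2$ the Fisher information is infinite, but (A-2) holds because

$$\|\Delta_h\sqrt p\|^2\le Ch^2+Ch^4\int_h^\infty x^{-3}dx=O(h^2).$$

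The same calculation applies to triangular scores.

By Corollary 2, FAME is universal when the predictor is a Poisson or gamma process. Adding an arbitrarily small independent Brownian motion destroys this property.

## 5 Discussion

James and Silverman (2005) expected (2) to reduce collinearity among the fitted terms. For Gaussian predictors it makes them independent, and the price is a limited range of regression functions. In the setting of Theorem 1 neither effect need occur. Any regression function can be approached by terms whose variances add up to almost nothing, so that almost all the signal lies in the covariances between terms.

These are statements about the model class. Our construction uses high order principal components and rapidly varying ridge functions, both of which roughness penalties discourage. We do not claim that a greedy fit will find it, or that the rate $r^{-1/3}$ in Table 1 is optimal. The lower bounds apply to every fitting method.

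One case remains open. If (A-2) holds but the Fisher information is infinite, we have not excluded universality by models with unbounded component variances. Theorem 2 shows that error $\epsilon$ in $L^2$ would then require $V(F)$ of order at least $\epsilon^{-2}$ for a disc, and a number of terms exponential in $1/\epsilon$ for a twisted function. We conjecture that universality fails in this case too.

## A Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $0/0=0$.

### Proof of Theorem 1

We use three lemmas. The first rests on a discrete form of the inequality $\int\phi'^4/\phi^2\le9\int\phi''^2$. Inequalities of this type appear in Lions and Villani (1995) and in the work of Sato and Watari (1993) on random translates of product measures.

**Lemma 1** *There is an absolute constant $C$ such that, for non-negative $\phi\in L^2(\mathbb R)$ and $h>0$,*

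$$\Big|\int f\,\Delta_h(\phi^2)\Big|\le C\|\Delta_h\phi\|\Big\{\sum_{i=-1}^1\int f(x)^2\phi(x+ih)^2dx\Big\}^{1/2}$$

*whenever the integrals on the right are finite.*

*Proof.* Put $u(x)=\phi(x)-\phi(x-h)$, $v(x)=\phi(x)+\phi(x-h)$, $B=u^2/v$ and $w=u^3/v$. A subscript $+$ denotes evaluation at $x+h$. Then $|u|\le v$, $v_+-v=u+u_+$, and $d=\Delta_h\phi$ equals $u_+-u$. We claim that, pointwise,

$$w-w_+\ge B^2/4-Cd^2. \tag{7}$$

If $|d|\ge|u|/2$, then $B^2$, $|w|$ and $|w_+|$ are all at most $9d^2$, and (7) follows. Otherwise $u_+/u\in(1/2,3/2)$, and hence $v_+/v\in[1/4,4]$. In that case

$$w-w_+=\frac{u^3(u+u_+)}{vv_+}-\frac{u_+^3-u^3}{v_+}\ge\frac38B^2-19B|d|,$$

which again gives (7).

Since $|w|\le u^2$ is integrable, integrating (7) yields $\|B\|\le C\|d\|$. Finally,

$$|\Delta_h(\phi^2)|=|2\phi d+u^2+u_+^2|\le(v+v_+)(|d|+B+B_+),$$

and the Cauchy–Schwarz inequality completes the proof. ∎

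**Lemma 2** *There is an absolute constant $c>0$ with the following property. Let $\phi\in L^2(\mathbb R)$ be non-negative, with $\|\Delta_1\phi\|=1$ and $\|\Delta_2\phi\|\le2$. Then there is a function $\psi$, with $|\psi|\le1$ and $\|\psi\phi\|\le1$, such that*

$$G(s)=\int\psi(x)\phi(x+s)^2dx$$

*is at uniform distance at least $c$ on $[-2,2]$ from every polynomial of degree at most two.*

*Proof.* Write $d_j(x)=\Delta_1\phi(x+j)$ and $e=(\sum_{|j|\le3}d_j^2)^{1/2}$, so that $\int e^2=7$. Since $\Delta_2\phi=d_{-1}+2d_0+d_1$, the function

$$\Theta=-(4d_{-1}d_0+4d_0d_1+2d_{-1}d_1)=d_{-1}^2+4d_0^2+d_1^2-(\Delta_2\phi)^2$$

satisfies $\int\Theta\ge6-4=2$. Thus neighboring second differences often have opposite signs. We show that this is impossible where $\phi^2$ is nearly quadratic.

Fix $x$, and let $\tilde q$ be any polynomial of degree at most two that is non-negative on $[-2,2]$. On that interval $\sqrt{\tilde q}$ is convex if the discriminant is non-positive, and concave otherwise. Its unit second differences at $-1,0,1$ therefore share a sign. Put

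$$y=\max_{|j|\le2}\big|\phi(x+j)-\sqrt{\tilde q(j)}\big|.$$

If $d_id_j<0$ with $|i|,|j|\le1$, one of the two factors has modulus at most $4y$. Hence

$$\Theta(x)\le40\,y\,e(x). \tag{8}$$

Let $q_x$ be the quadratic that agrees with $\phi(x+s)^2$ at $s=-2,0,2$. For an integer $L\ge1$, let $\delta(x)$ be the maximum of $|\phi(x+s)^2-q_x(s)|$ over the multiples $s$ of $1/L$ in $[-2,2]$. Put $w=e/(\phi+e)$. We claim that

$$\Theta\le C(e^2/L+Lw\delta). \tag{9}$$

This is trivial where $e=0$. Elsewhere we distinguish two cases, using a large absolute constant $C_0$.

First suppose $\phi(x)>C_0e(x)$. Let $\ell$ be the affine function with $\ell(0)=\phi(x)$ and $\ell(1)=\phi(x+1)$. Then $|\phi(x+j)-\ell(j)|\le Ce$ for $|j|\le4$. In particular $\ell(\pm4)\ge-Ce$, so on $[-2,2]$

$$\phi(x)/2-Ce\le\ell\le3\phi(x)/2+Ce.$$

Comparison at the three interpolation nodes gives $|q_x-\ell^2|\le Ce\phi(x)$ on $[-2,2]$. We choose $C_0$ so large that these bounds force $q_x\ge\phi(x)^2/9$ there. Taking $\tilde q=q_x$ gives $y\le3\delta/\phi(x)$, and (8) implies (9).

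Now suppose $\phi(x)\le C_0e(x)$. Non-negativity of $\phi$ gives, for all $s$,

$$\phi(x+s)\le2\phi(x)+\Delta_{|s|}\phi(x). \tag{10}$$

Thus $\phi(x\pm2)\le Ce$ and $|q_x''|\le Ce^2$. Since $q_x\ge-\delta$ on the grid, $\tilde q=q_x+\delta+Ce^2/L^2$ is non-negative on $[-2,2]$. For this choice $y^2\le2\delta+Ce^2/L^2$, and so $ye\le L\delta+Ce^2/L$. As $w\ge1/(1+C_0)$, we again obtain (9).

Integrating (9) gives $2\le7C/L+CL\int w\delta$. Fix $L\ge7C$. Then some grid point $s_0$ satisfies

$$\int w(x)\,|\phi(x+s_0)^2-q_x(s_0)|\,dx\ge c.$$

Let $\psi(x)=7^{-1/2}w(x)\operatorname{sign}\{\phi(x+s_0)^2-q_x(s_0)\}$. Since $w\le1$ and $w\phi\le e$, this function satisfies the two required bounds. At $s_0$, $G$ exceeds its own quadratic interpolant at $-2,0,2$ by at least $c/\sqrt7$. That interpolation error is a bounded linear functional which vanishes on quadratics, and the lemma follows. ∎

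**Lemma 3** *Suppose (A-2) fails. There are bounded functions $\chi_n$ and numbers $t_n>0$ and $0<D_n\le16$, with $D_n/t_n^2\to\infty$, such that $\gamma_n(s)=D_n^{-1}E\chi_n(\xi+t_ns)$ satisfies*

$$E\chi_n(\xi+t_ns)^2\le CD_n(1+s^2),\qquad|\gamma_n(s)|\le C(1+|s|),$$

*and $\gamma_n$ converges locally uniformly to a continuous function $\gamma$ that is not affine.*

*Proof.* Let $\zeta$ be an independent standard normal variable, and let $\varphi_n$ be the root density of $\xi+\zeta/n$. Since $\varphi_n'\in L^2$, the continuous function $h^{-1}\|\Delta_h\varphi_n\|$ tends to zero as $h\to0$ and as $h\to\infty$. Let it attain its maximum $M_n$ at $t_n$, and put $D_n=M_n^2t_n^2\le16$.

We have $M_n\to\infty$. Indeed, $\varphi_n$ is within $hM_n$ in $L^2$ of its moving average over $[-h,h]$, and the densities $\varphi_n^2$ are tight. A subsequence with $M_n$ bounded would thus be relatively compact in $L^2$. Any limit would be a root density of $\xi$ satisfying (A-2).

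Rescale by setting $\phi_n(x)=(t_n/D_n)^{1/2}\varphi_n(-t_nx)$. Then $\|\Delta_h\phi_n\|\le h$ for all $h$, with equality at $h=1$. Take $\psi_n$ and $G_n$ from Lemma 2. By (10), and then Lemma 1,

$$\int\psi_n(x)^2\phi_n(x+s)^2dx\le(2+|s|)^2,\qquad|\Delta_hG_n(s)|\le Ch(1+|s|+h). \tag{11}$$

Subtract an affine function from the continuous function $G_n$ so that it vanishes at 0 and 1. By (11), on any bounded interval its values at the integers are bounded, and its linear interpolants on grids of mesh $2^{-k}$ and $2^{-k-1}$ differ by $O(2^{-k})$, uniformly in $n$. A subsequence therefore converges locally uniformly. Its limit $G$ is continuous, obeys the second bound in (11), and by Lemma 2 is not a polynomial of degree at most two.

If $\Delta_aG$ were affine for every $a\in(0,1]$, the distribution $G''=\lim a^{-2}\Delta_aG$ would be affine and $G$ would be a cubic. Taking $s=h\to\infty$ in (11) would force its leading coefficient to vanish, a contradiction. So we can fix $a\in(0,1]$ for which $\gamma=\Delta_aG$ is not affine. Define

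$$\chi_n(z)=E\,(\Delta_a\psi_n)\{-(z+\zeta/n)/t_n\}.$$

A change of variables gives $\gamma_n=\Delta_aG_n$. The two stated bounds follow from (11) and Jensen's inequality. ∎

We now prove the theorem. First we show that the variables $\gamma(S+b)$, with $b\in\mathbb R$ and $S$ a finite combination of scores, span a dense subspace of $L^2(X)$.

Since $\gamma$ is not affine, there is a smooth compactly supported $\kappa$ with $(\gamma*\kappa'')(0)\ne0$. Let $\nu$ be a smooth compactly supported probability density and put

$$\bar\gamma(x)=\int(\gamma*\kappa'')(\lambda x)\nu(\lambda)\,d\lambda.$$

Then $\bar\gamma(0)\neq0$, while two integrations by parts give

$$\bar\gamma(x)=x^{-2}\int(\gamma*\kappa)(\lambda x)\nu''(\lambda)d\lambda=O(1/|x|).$$

So $\bar\gamma$ is continuous, bounded and non-constant. Because $\gamma$ has at most linear growth, each $\bar\gamma(S+b)$ lies in the closed span under consideration. By Hornik (1991, Theorem 1), for any bounded non-constant $\bar\gamma$ the functions $\bar\gamma(u^Tx+b)$ span a dense subspace of $L^2(\mu)$, for every finite measure $\mu$ on $\mathbb R^J$. Functions of finitely many scores are dense in $L^2(X)$, so the assertion follows.

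It is therefore enough to treat $m=\sum_{i=1}^Mc_i\gamma(S_i+b_i)$. Apply Section 2.1 to the functions $c_i\chi_n(\cdot+t_nb_i)$, with $t=t_n$, $D=D_n$ and $K=\lceil1/(t_n\sqrt{D_n})\rceil$. Then $KD_n\to\infty$ and $Kt_n^2\to0$.

By (5), $R_k-S_{i(k)}\to0$ in $L^2$, uniformly in $k$. Local uniform convergence of $\gamma_n$ and its linear growth bound give, by uniform integrability,

$$\max_k\|\gamma_n(R_k+b_{i(k)})-\gamma(S_{i(k)}+b_{i(k)})\|\to0.$$

Now (6) shows that $\|F-m\|\to0$ and $V(F)\to0$. ∎

### Proof of Theorem 2

Let $\phi=\sqrt p$. Plancherel's identity and (A-2), with $h=2^{-k}$, show that the integral of $|\hat\phi(z)|^2$ over $2^k\le|z|<2^{k+1}$ is at most $C4^{-k}$. It follows that $\hat\phi$ is integrable, so $p$ may be taken continuous, and that

$$\|\phi(\cdot+h)-\phi\|^2\le Ch^2\log(e+1/|h|). \tag{12}$$

By continuity $p\ge\pi_0p_0$ for some $\pi_0\in(0,1)$ and some density $p_0$ with finite Fisher information. We may therefore attach independent Bernoulli($\pi_0$) *labels* $B_j$ to any chosen scores, in such a way that $\xi_j$ has density $p_0$ given $B_j=1$.

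**Lemma 4** *Under (A-1) and (A-2) there is $A<\infty$ such that every $W=\sum u_j\xi_j$ with $1/2\le\sum u_j^2\le1$ satisfies*

$$|E\Delta_hf(W)|\le Ah\Big\{\sum_{i=-1}^1Ef(W+ih)^2\Big\}^{1/2} \tag{13}$$

*for all $h>0$ and all $f$ for which the right side is finite.*

*Proof.* Say that a variable has constant $A$ if it satisfies (13). By the Cauchy–Schwarz inequality, adding an independent variable preserves a constant, and a mixture has the root mean square of the constants of its components. By Lemma 1, $\theta\xi$ has constant $C/|\theta|$, and a variable with Fisher information $I$ has constant $C\sqrt I$.

Let $\theta=|u_{j_0}|=\max_j|u_j|$. If $\theta\ge1/2$ we are done. Otherwise label all scores except $\xi_{j_0}$, and put $\Gamma=\sum_{j\ne j_0}B_ju_j^2$. This has mean at least $\pi_0/4$ and variance at most $\theta^2$, so $P(\Gamma\le\pi_0/8)\le C\theta^2$.

Given any labels, $W$ has constant $C/\theta$. Given labels with $\Gamma>\pi_0/8$, it has an independent summand with Fisher information at most $C$, by the inequality $1/I(U+U')\ge1/I(U)+1/I(U')$ for independent variables (Stam, 1959). It then has constant $C$. The mean square of these conditional constants is bounded. ∎

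*Part (a).* Choose an open square $Q$ on which $p(x_1)p(x_2)$ is bounded away from zero, and a closed disc $\mathcal D\subset Q$. Center the terms of $F$ and standardize its indices. Write $Z_k=u_k^T(\xi_1,\xi_2)+W_k$, where $W_k$ involves only the later scores. Bessel's inequality gives $\sum_k|u_k|^2\le2$. Define

$$\bar f_k(x)=Ef_k(u_k^Tx+W_k),\qquad \bar F=\beta_0+\sum_k\bar f_k,\qquad N(x)^2=\sum_kEf_k(u_k^Tx+W_k)^2.$$

Then $\|\bar F-1_{\mathcal D}\|_{L^2(Q)}\le C\|F-m\|$ and $\int_QN^2\le CV(F)$.

At most three indices have $|u_k|^2>1/2$. Choose unit vectors $w_1,w_2,w_3$ so that each of these $u_k$ is orthogonal to one of them. Let $T_h$ be the second difference with step $he_1$, where $e_1=(1,0)$, composed with the three first differences with steps $hw_i$. This operator annihilates the exceptional $\bar f_k$.

By Lemma 4 and the Cauchy–Schwarz inequality, the second difference of the sum of the remaining $\bar f_k$ has modulus at most $Ch\sum_{i=-1}^1N(x+ihe_1)$. Hence, on the set $Q_h$ of points more than $4h$ inside $Q$,

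$$\|T_h1_{\mathcal D}\|_{L^2(Q_h)}\le C\|F-m\|+Ch\sqrt{V(F)}. \tag{14}$$

For at least half of all unit vectors $n$, the products $n^Te_1$ and $n^Tw_i$ all have modulus at least $1/10$. For such $n$, one of the points at which $T_h$ evaluates its argument is lower in the direction $n$ than all the others by at least $h/10$, and it has coefficient $\pm1$.

Suppose that this point lies on the radius of $\mathcal D$ with direction $n$, at depth less than $h/10$ from the boundary. The other points then lie beyond the tangent, so $|T_h1_{\mathcal D}|=1$. These positions fill an area at least $ch$, and there are at most 16 possibilities for which point is lowest. Thus the left side of (14) is at least $c\sqrt h$ for all small $h$, uniformly in the $w_i$. Taking $h$ to be a small multiple of $1/\{1+V(F)\}$ proves (a).

Part (b) uses the next lemma, which holds for any predictor. Simultaneous diagonalization of Hessians is a known way of detecting additive structure (Ba *et al.*, 2024). The use of undetectable shifts follows Shepp (1965).

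**Lemma 5** *Let $m=\Phi(\mathbf S)$ be twisted, with $\mathbf S\in\mathbb R^J$. There is $c_0>0$ such that, if $0<\tau\le c_0$ and $\omega_{r+J}(\tau)\le c_0$, every model with $r$ terms satisfies $P(|F-m|>c_0\tau^2)>c_0$.*

*Proof.* Let $H_1,H_2$ be non-commuting Hessians at support points $s_1,s_2$. Choose $\eta>0$ with

$$40\eta(\|H_1\|+\|H_2\|)<\|H_1H_2-H_2H_1\|.$$

Choose $\tau_0$ so that $\|\nabla^2\Phi-H_i\|\le\eta$ within distance $3\tau_0$ of $s_i$. Let $c_0$ be the least of $\eta$, $\tau_0$ and the two numbers $P(|\mathbf S-s_i|<\tau_0)/10$.

Suppose a model violates the conclusion. Standardize its indices and add at most $J$ more, with zero ridge functions, so that $\mathbf S=B\mathbf Z$ with $BB^T=I$. Both $F$ and $m$ are now functions of $z$. Put $M_i=B^TH_iB$, and call $z$ bad if $|F(z)-\Phi(Bz)|>c_0\tau^2$.

Let $a,b$ be vectors of length $\tau$ with disjoint supports. The probability that one of $\mathbf Z$, $\mathbf Z+a$, $\mathbf Z+b$, $\mathbf Z+a+b$ is bad is at most $8c_0$. So for each $i$ there is a point $z$, with $|Bz-s_i|<\tau_0$, for which none of the four is bad.

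The mixed difference of $F$ over these four points is zero. That of $\Phi(B\,\cdot)$ is within $\eta\tau^2$ of $a^TM_ib$. Hence $\|PM_i(I-P)\|\le5\eta$ for every coordinate projection $P$.

The average of $PM_i(I-P)$ over all such $P$ is one quarter of the off-diagonal part of $M_i$. So each $M_i$ is within $20\eta$ of its diagonal part, whose norm is at most $\|H_i\|$. Diagonal matrices commute, and therefore

$$\|H_1H_2-H_2H_1\|=\|M_1M_2-M_2M_1\|\le40\eta(\|H_1\|+\|H_2\|),$$

a contradiction. ∎

*Part (b).* It suffices to prove

$$\omega_n(\tau)\le C\tau\sqrt{\log(en/\tau)},\qquad0<\tau\le1, \tag{15}$$

since Lemma 5 then applies with $\tau^2$ a small multiple of $1/\log(2r)$. We use the standard Hellinger bound for product measures,

$$d_{TV}\Big(\bigotimes_jP_j,\bigotimes_jP_j'\Big)^2\le\sum_j\int\Big(\sqrt{dP_j}-\sqrt{dP_j'}\Big)^2. \tag{16}$$

Write $\mathbf Z=\sum_j\mathbf c_j\xi_j$, where $\sum\mathbf c_j\mathbf c_j^T=I$ and $\sum|\mathbf c_j|^2\le n$. The set $\mathcal J=\{j:|\mathbf c_j|^2>\tau/n\}$ has at most $n^2/\tau$ elements. Label the scores outside $\mathcal J$. For $j\in\mathcal J$ set $B_j=1$, leaving the law of $\xi_j$ unchanged.

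The matrix $\Gamma=\sum B_j\mathbf c_j\mathbf c_j^T$ has mean at least $\pi_0I$. Its expected squared Frobenius distance from that mean is at most $\sum_{j\notin\mathcal J}|\mathbf c_j|^4\le\tau$. Thus $\Gamma\ge\pi_0I/2$ outside an event of probability at most $C\tau$.

Given such labels and $|a|\le\tau$, put $v_j=B_j\mathbf c_j^T\Gamma^{-1}a$. Then $\sum\mathbf c_jv_j=a$ and $\sum v_j^2\le C\tau^2$. Shifting the scores by $v$ shifts $\mathbf Z$ by $a$. By (12) and (16), the squared conditional total variation distance is at most

$$C\tau^2+C\sum_{j\in\mathcal J}v_j^2\log(e+1/|v_j|)\le C\tau^2\log(en/\tau).$$

The last step follows by splitting the sum at $|v_j|=\tau^2/n^2$. Averaging over the labels gives (15). ∎

### Proof of Theorem 3

Under (A-3), a single value of $\tau$ satisfies the hypothesis of Lemma 5 for all $r$. This proves (a).

For (b), the variables $\cos(S+b)$, with $S$ an index, span a dense subspace of $L^2(X)$, by the uniqueness theorem for characteristic functionals. So it is enough to approximate $m=\sum_{k=1}^rf_k(S_k)$, where the $f_k$ are bounded and continuous and the indices have an arbitrary covariance matrix $\Sigma$. We use the classical device of dilating a system to an orthogonal one.

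The sequence in (A-4) is bounded in $L^2$ and tends to zero in probability, so it tends to zero weakly. It therefore still satisfies (A-4) after we remove its projection on any fixed finite set of indices and restandardize. Repeating this step gives uncorrelated indices $W_1,\dots,W_r$ of unit variance, uncorrelated with $\mathbf S$, and as small in probability as we please.

Fix $\lambda>\|\Sigma\|$ and put

$$\mathbf Z=\mathbf S+(\lambda I-\Sigma)^{1/2}\mathbf W.$$

This vector has covariance $\lambda I$. By bounded convergence, $\sum f_k(Z_k)\to m$ in $L^2$ as $\mathbf W\to0$ in probability. ∎

### Proof of Corollary 1

The equivalence follows from Theorems 1 and 2(a). Suppose $\xi$ has finite Fisher information $I_\xi$, so that $\|\sqrt p(\cdot+h)-\sqrt p\|^2\le I_\xi h^2/4$. Write $\mathbf Z=\sum\mathbf c_j\xi_j$ as above and shift the scores by $v_j=\mathbf c_j^Ta$. Since $\sum v_j^2=|a|^2$, (16) gives $\omega_n(\tau)\le\tau\sqrt{I_\xi}/2$. Thus (A-3) holds, and Theorem 3(a) applies to $\sin\xi_1+\sin(\xi_1+\xi_2)$. ∎

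### Proof of Corollary 2

Center $X$ and scale it so that $\operatorname{Var}X(1)=1$. An index equals $\int h\,dX$ with $h(t)=\int_t^1\beta$, and covariances of indices are inner products of the corresponding functions $h$.

If the Brownian component has variance $\sigma^2>0$, each standardized uncorrelated vector $\mathbf Z$ has an independent $N(0,\sigma^2I)$ summand. Thus $\mathbf Z$ has a density and $\omega_n(\tau)\le\tau/\sigma$. Twisted functions exist, and Theorem 3(a) excludes universality.

If there is no Brownian component, split the jumps at size $\delta$. The compensated small jumps contribute variance $\int_{|x|\le\delta}x^2\,\Pi(dx)$ to $X(t)/\sqrt t$, where $\Pi$ is the Lévy measure. With probability tending to one as $t\to0$, there is no large jump before time $t$, and the compensator of the large jumps is $O(t)$.

Letting $\delta\to0$ shows that $X(t)/\sqrt t\to0$ in probability. It also tends to zero in $L^1$, being bounded in $L^2$. The indices $\sqrt3\,t^{-3/2}\int_0^tX(s)ds$ therefore have unit variance and tend to zero in $L^1$. So (A-4) holds and Theorem 3(b) applies. ∎

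### Proof of Corollary 3

The Kullback–Leibler divergence between the laws of the sample under $m$ and under a model $F$ is $N\|F-m\|^2/(2\sigma^2)$, which can be made arbitrarily small. By Pinsker's inequality, so can the difference between the two rejection probabilities. ∎

## B Derivation of Table 1

Let $m=\xi_1\xi_2\xi_3\xi_4$ and suppose first that the scores are Gaussian. For a standardized index $Z=\sum u_j\xi_j$, the identity $E(me^{\theta Z-\theta^2/2})=\theta^4u_1u_2u_3u_4$ gives

$$E(m\mid Z)=u_1u_2u_3u_4(Z^4-6Z^2+3).$$

Put $b=u_1^2+\dots+u_4^2\le1$. By the arithmetic–geometric mean inequality, the variance of $E(m\mid Z)$ is

$$24\prod_{j\le4}u_j^2\le24(b/4)^4\le3b/32.$$

Uncorrelated Gaussian indices are independent, so the best fit for given indices is $\sum_kE(m\mid Z_k)$ and the explained variances add. The values of $b$ sum to at most four, so at most $3/8$ is explained. The rows of a normalized $4\times4$ Hadamard matrix attain this bound.

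Now let $\xi$ be uniform on $[-a,a]$, where $a=\sqrt3$. By polarization,

$$m=\frac1{192}\sum_{\epsilon_2,\epsilon_3,\epsilon_4=\pm1}\epsilon_2\epsilon_3\epsilon_4(\xi_1+\epsilon_2\xi_2+\epsilon_3\xi_3+\epsilon_4\xi_4)^4=\sum_{i=1}^8g_i(S_i).$$

The $S_i$ are bounded, so the $g_i$ can be taken smooth with compact support. In Section 2.1 choose $D=t$ and $\chi_i(z)=2a\,g_i'\{(z-a)/t\}$. Then

$$E\chi_i(\xi+ts)^2\le2at\|g_i'\|^2,\qquad\gamma_i(s)=g_i(s)-g_i(s-2a/t).$$

The $\gamma_i$ are Lipschitz uniformly in $t$, and $\gamma_i(S_i)=g_i(S_i)$ for small $t$. Hence (5) and (6) give

$$\|F-m\|^2\le C\{Kt^2+1/(Kt)\}.$$

Taking $K=\lfloor r/8\rfloor$ and $t=K^{-2/3}$ gives the bound $Cr^{-1/3}$.
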